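# A non-perturbative Ginzburg criterion for weakly coupled field theories on covariance matrices with arbitrary eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The renormalization group approach to nearly continuous spectra attaches to a covariance matrix $C$ the maximum entropy $\phi^4$ measure with two-point function $C$. It then applies power counting and the local potential approximation, although the variables have no underlying space and their couplings have arbitrary signs. We justify both tools at weak coupling, for the exact measure. Let $g>0$ be the quartic coupling and let $e^n$, with $n\ge1$, bound the condition number of $C$. Our hypothesis is that the Ginzburg number $g\max_i(C^2)_{ii}$ is at most $cn^{-4}$, with $c$ universal. We show that the relative entropy per mode between the leading principal components and a Gaussian vector is at most the square of the running coupling, up to a power of $n$. The remainder is $e^{-n}$ per variable. If $e^n$ also bounds the number of variables, then for all field configurations the effective action is the empirical kinetic term plus the local quartic potential, with controlled errors. This gives a sharp symmetry breaking threshold for a rank-one signal added to the action. The proof uses Grothendieck's inequality in place of the spatial decay of propagators.

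**Key words:** Renormalization group, maximum entropy, principal component analysis, Ginzburg criterion, symmetry breaking.

## I. Introduction

Power counting is the first prediction of the renormalization group (RG). Above four dimensions a weak quartic interaction fades under coarse-graining. Below four it grows, and it becomes important at the Ginzburg scale. Bradde and Bialek [1] observed that this reasoning seems to use only the eigenvalue density of the covariance. They proposed to apply it to data for which principal component analysis finds no spectral gap.

Lahoche, Ousmane Samary and Tamaazousti [2] developed this idea into a method of signal detection. They prescribe the *full* two-point function of a $\phi^4$ theory, truncate its Wetterich–Morris equation, and look for symmetry breaking in the effective potential. Later work builds detection criteria on the running dimension of the quartic coupling [3,4]. To compute the flow, these papers replace the interaction $\sum_i\phi_i^4$ by a momentum-conserving one and assume that the effective action is local. They leave open whether the original measure obeys this power counting.

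The rigorous theory of $\phi^4$ does not settle the question. Proofs of Gaussian behaviour by correlation inequalities need ferromagnetic couplings [5]. The constructive RG needs propagators that decay in space [6]. Spin glass methods treat random eigenvectors [7]. For a general matrix, Lin and Lindsey [8] constructed the measure and showed that its skeleton expansion is asymptotic at fixed size and fixed covariance. Convexity, or the single-scale loop vertex expansion [9], requires roughly $g\|C\|\max_iC_{ii}\lesssim1$. For $N$ variables with a critical spectrum of dimension $d>4$, this means $g\lesssim N^{-2/d}$.

The aim of this paper is to control the measure for an arbitrary matrix under the Ginzburg condition itself, up to logarithms. In the example above we reach $g\asymp(\log N)^{-4}$. The eigenvectors enter only through the diagonal entries of the spectral projections. For lattice ferromagnets, the results of [5] hold at fixed coupling and are stronger in that respect.

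Several ingredients are borrowed. The flow and its regulator come from [10], and the mixed boundary conditions are Polchinski's [11]. The representation of entropy by martingales comes from stochastic localization [12]. Variational and stochastic treatments of flow equations, including the use of approximate solutions, appear in [13]. The new steps are a one-loop estimate that does not depend on $N$, and a large-field estimate that needs no geometry.

Section II defines the model, states the results and sets up the flow. Section III solves the truncated flow and compares it with the exact theory. Section IV lists open issues. One computation is placed in Appendix A.

## II. The field theory and its flow

### A. The maximum entropy model

Let $C$ be a positive definite $N\times N$ matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $u_1,\dots,u_N$. Let $\gamma$ be the centered Gaussian law with covariance $C$, and write $D$ for relative entropy. For $g>0$, set
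$$V(\phi)=\frac g4\sum_i\phi_i^4 .$$
There is a unique symmetric matrix $A$, not necessarily positive, such that
$$\mu(d\phi)\propto\exp\Big(-\tfrac12\phi^TA\phi-V(\phi)\Big)d\phi\qquad\text{satisfies}\qquad \mathbb E_\mu\,\phi\phi^T=C;\tag{1}$$
see [8]. This is the site-local model of [1,2], whose coupling is $6g$ in our notation. Among laws with second moment matrix $C$, it minimizes
$$\mathcal F(\nu)=D(\nu\|\gamma)+\mathbb E_\nu V,$$
because $\mathcal F(\nu)-\mathcal F(\mu)=D(\nu\|\mu)$ for such laws.

We study two quantities. The first, $D_k$, is the relative entropy of the law of $(u_1\cdot\phi,\dots,u_k\cdot\phi)$ under $\mu$ with respect to its law under $\gamma$. The second is the effective action
$$\Gamma(M)=\sup_h\big\{h\cdot M-\log\mathbb E_\mu e^{h\cdot\phi}\big\}=\min\big\{D(\nu\|\mu):\mathbb E_\nu\phi=M\big\}.$$
The minimum is attained at an exponential tilt of $\mu$.

**Definition 1.** The *running coupling* and the *Ginzburg number* are
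$$\varepsilon_k=g\max_i\sum_{j\le k}\lambda_j^2u_j(i)^2,\qquad \varepsilon=\varepsilon_N=g\max_i(C^2)_{ii}.$$

Both are invariant under a rescaling of the field. We therefore assume $\lambda_N=1$ throughout.

### B. Main results

**Theorem 1 (power counting).** *There are universal constants $c,K>0$ with the following property. Let $n\ge1$, and assume $\lambda_1/\lambda_N\le e^n$ and $\varepsilon\le cn^{-4}$. Then, for every $N$ and every $k\le N$,*
$$D_k\le Kn^9\,k\,\varepsilon_k^2+Ne^{-n}.$$

**Theorem 2 (local potential).** *There is a universal constant $c>0$ with the following property. Let $n\ge1$ and $e^{-n}\le\eta\le1$. Assume $\max(N,\lambda_1/\lambda_N)\le e^n$ and $\varepsilon\le c\eta n^{-4}$. Then, for every $M\in\mathbb R^N$,*
$$\Big|\Gamma(M)-\tfrac12M^TC^{-1}M-V(M)\Big|\le\eta V(M)+e^{-n}\big(1+M^TC^{-1}M\big).$$

The order $k\varepsilon_k^2$ in Theorem 1 cannot be improved in general. For $C=1$ with its canonical basis, $\mu$ is a product measure and $D_k=k(\frac34\varepsilon^2+O(\varepsilon^3))$.

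To recover the usual dimensional analysis, suppose that the local density of modes satisfies
$$\max_i\sum_{j:\lambda_j\ge\Lambda}u_j(i)^2\le\kappa\Lambda^{-d/2}\qquad(\Lambda>0).\tag{2}$$
Then $\varepsilon_k\le 2g\kappa\int_0^{\lambda_1}\Lambda\max(\Lambda,\lambda_k)^{-d/2}d\Lambda$, which gives
$$\varepsilon_k\le g\kappa\times\begin{cases}\frac d{d-4}\,\lambda_k^{(4-d)/2},&d>4,\\[2pt] 1+2\log(\lambda_1/\lambda_k),&d=4,\\[2pt] \frac4{4-d}\,\lambda_1^{(4-d)/2},&0<d<4.\end{cases}$$
Condition (2) also forces $\lambda_1\le(\kappa N)^{2/d}$, so $n$ can be taken of order $\log N$.

For $d>4$, the theorems thus apply to $g\le c(d,\kappa)(\log N)^{-4}$, whatever the mass. The main term in the bound on $D_k/k$ then decays as $\lambda_k^{4-d}$, as the canonical dimension predicts. For $d<4$ they apply when $g$ is below $m^{4-d}$ by a power of $\log N$, where $m^2=1/\lambda_1$. This is the Ginzburg criterion. The Marchenko–Pastur edge considered in [2] corresponds to $d=3$.

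The density in (2) has to be local. For a diagonal matrix, the first mode decouples and has coupling $g\lambda_1^2$, whatever the other eigenvalues are.

We next add a signal to the action. Given $u$ with $u^TCu=1$, put
$$\mu_\theta\propto e^{\theta(u\cdot\phi)^2/2}\mu,\qquad q=g\sum_i(Cu)_i^4 .$$

**Corollary 3 (symmetry breaking threshold).** *Consider a sequence of models satisfying the hypotheses of Theorem 2 with $\eta=1$, along which $n\to\infty$ and $q\to0$. Fix $\theta\ge0$.*

1. *If $\theta<1$, then $u\cdot\phi$ is tight under $\mu_\theta$.*
2. *If $\theta>1$, each of the two events $\pm\,u\cdot\phi\ge(\theta-1)/(3\sqrt{\theta q})$ has $\mu_\theta$-probability tending to $1/2$.*

When $u$ is an eigenvector of $C$ we have $q\le\varepsilon$, so $q\to0$ is automatic.

### C. The Wetterich–Morris flow as a martingale problem

Fix $k$ and a delay $T>0$. For $t\ge t_0=1/\lambda_1$, let $R_t$ have eigenvectors $u_j$ and eigenvalues
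$$(t-1/\lambda_j)_+\quad(j\le k),\qquad (t-T-1/\lambda_j)_+\quad(j>k).$$
This is Litim's regulator, delayed on the discarded modes. Set
$$C_t=(C^{-1}+R_t)^{-1},\qquad\Pi_t=\dot R_t .$$
The matrix $\Pi_t$ is an orthogonal projection, equal to $1$ for large $t$. Time integrals without limits run over $[t_0,\infty)$.

Let $t_*=T+1/\lambda_k$, $B=\varepsilon/g$ and $b=\max(\varepsilon_k,e^{-n}\varepsilon)/g$. Define
$$(s_t,\ell_t,b_t)=\begin{cases}\big(t,\ \max(1/t,\lambda_k),\ b\big),&t\le t_*,\\ \big(t-T,\ \max(1/(t-T),1),\ B\big),&t>t_*.\end{cases}$$
The function $\ell_t$ is nonincreasing. Every mode in the range of $\Pi_t$ has $\lambda_j\ge\ell_t$, and it has $j\le k$ when $t<t_*$. Writing $e_i$ for the canonical basis, we obtain
$$\|C_t\|\le\ell_t,\qquad\|\Pi_tC_t\|\le\frac1{s_t},\qquad|\Pi_te_i|^2\le\frac{b_t}{\ell_t^2},\qquad|C_te_i|^2\le B.\tag{3}$$
Direct integration gives
$$\int_{t_0}^t\frac{dt'}{(s_{t'}\ell_{t'})^2}\le\frac4{\ell_t},\qquad\int\frac{dt}{s_t^2}\le2e^n,\qquad\int_{t_0}^{t_*}\frac{dt}{s_t^2\ell_t}\le2n.\tag{4}$$
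No constant below depends on $T$.

Let $W$ be a Brownian motion in $\mathbb R^N$. To a martingale $m_t=M+\int_{t_0}^t\sigma\,dW$ we assign the cost
$$J_t=\tfrac12M^TC^{-1}M+\tfrac12\int_{t_0}^t\mathbb E\operatorname{tr}\big[(\sigma_{t'}-C_{t'}\Pi_{t'})^TC_{t'}^{-1}(\sigma_{t'}-C_{t'}\Pi_{t'})\big]dt' .$$
We call it *admissible* if it is bounded in $L^4$ and $J_\infty<\infty$.

**Lemma 4.**

*(a) Every admissible martingale satisfies $D(\operatorname{law}(m_\infty)\|\gamma)\le J_\infty$.*

*(b) Let $\nu$ have mean $M$, finite fourth moments and $D(\nu\|\gamma)<\infty$. Let $Y_t=R_t\phi+\int_{t_0}^t\Pi\,dW'$, where $\phi\sim\nu$ and $W'$ is an independent Brownian motion. Then $m_t=\mathbb E[\phi\,|\,Y_{t'},t'\le t]$ is admissible, $m_\infty=\phi$ and $J_\infty=D(\nu\|\gamma)$. Moreover, $J_t$ bounds the relative entropy of $Y_t$ with respect to its law for $\phi\sim\gamma$.*

*Proof.* In (a), define $Y$ by $dY=\Pi_t(m_t\,dt+dW)$ and $Y_{t_0}=0$. In (b), the same equation holds with $W$ the innovation process, and $\sigma_t$ is the conditional covariance of $\phi$ times $\Pi_t$ [14]. In both cases $w_t=m_t-C_tY_t$ satisfies
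$$dw=(\sigma_t-C_t\Pi_t)\,dW-C_t\Pi_tw\,dt .$$
Itô's formula for $w^TC_t^{-1}w$ gives
$$J_t=\tfrac12\mathbb E\,w_t^TC_t^{-1}w_t+I_t,\qquad I_t=\tfrac12\int_{t_0}^t\mathbb E|\Pi w|^2dt'.\tag{5}$$
For the Gaussian prior, the observation solves $dY=\Pi_t(C_tY\,dt+dW)$. Our process has the extra drift $\Pi_tw_t$. By Girsanov's theorem, the relative entropy of the two path laws up to time $t$ is at most $I_t$. It equals $I_t$ in case (b), where the drift is a function of the observed path [12,14].

For (a), identity (5) and $\|C_t\|\to0$ give $w_t\to0$ in $L^2$. Hence $C_tY_t\to m_\infty$, while its Gaussian counterpart tends in law to $\gamma$. Lower semicontinuity of $D$ proves the claim.

For (b), data processing gives $I_\infty\le D(\nu\|\gamma)$. For large $t$ we have $\Pi_t=1$ and $C_t^{-1}\preceq t$. Finiteness of $I_\infty$ therefore forces $\liminf_t\mathbb E\,w_t^TC_t^{-1}w_t=0$, and so $J_\infty\le D(\nu\|\gamma)$. Since $R_t^{-1}Y_t\to\phi$, we have $m_\infty=\phi$, and (a) gives the reverse inequality. The last assertion is $I_t\le J_t$. ∎

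## III. RG, from truncations to exact bounds

### A. Solving the truncated equation for small fields

#### 1. Generalities

We truncate the flow at degree $2p$, where $p=\lceil K_0n\rceil$ and $K_0\ge4$ is a large universal constant. We also use parameters $\vartheta$ and $L$ such that
$$\vartheta_0e^{-n}\le\vartheta\le\vartheta_0,\qquad L=p^4/\vartheta,\qquad L\varepsilon\le1/1700.\tag{6}$$
The small universal constant $\vartheta_0$ is chosen first, then $K_0$, and then the constant $c$ of the theorems. We take $\vartheta=\vartheta_0$ for Theorem 1 and $\vartheta=\vartheta_0\eta$ for Theorem 2, so that (6) follows from their hypotheses. Note that $1\le B\le e^{2n}$ and $g\le1$.

The letter $K$ denotes universal constants, independent of $K_0$. Those that multiply $\vartheta$ are also independent of $\vartheta_0$. We write $\delta$ for any quantity bounded by $Ke^{Kn-p/K}$. A fixed positive power of $\delta$, or $\delta$ times $p^Ke^{Kn}$, is again of this form. By the choice of $K_0$, the finitely many quantities $\delta$ that occur are at most $e^{-n}/10$.

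The boundary $r_t$ between small and large fields is defined by
$$\beta_t=\frac{4b_t}{(s_t\ell_t)^2},\qquad r_t^2=L\Big(\frac b{\lambda_1}+\int_{t_0}^t\beta\Big).$$
Thus $2r\dot r=L\beta$, and (4) gives
$$e^{-2n}\le r_t^2\le\frac{17Lb_t}{\ell_t},\qquad\int\beta\le16e^{2n},\qquad\int\frac{\beta}{r^2}=\frac1L\log\frac{r_\infty^2}{r_{t_0}^2}\le\frac{Kn}L.\tag{7}$$

For a holomorphic function $f$ of $N$ variables, put
$$\|f\|_r=\sup\big\{|\partial_if(x)|:\ x\in\mathbb C^N,\ \|x\|_\infty\le r,\ 1\le i\le N\big\}.$$
Below, $z,z',z''$ denote vectors of sup norm at most $1$, and $\partial_z$ is the directional derivative. We need two inequalities.

*Bernstein's inequality.* If a polynomial $f$ of degree at most $j$ is bounded by $1$ on the polydisc of radius $r$, then $|\partial_zf|\le ej/r$ there. Indeed $|f|\le e$ on the polydisc of radius $r(1+1/j)$, and Cauchy's estimate applies.

*Grothendieck's inequality* [15]. For a complex matrix $X$ and vectors $v_i,v_j'$ of norm at most $1$ in a Hilbert space,
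$$\Big|\sum_{i,j}X_{ij}\langle v_i,v_j'\rangle\Big|\le2\sup_{z,z'}|z^TXz'|.\tag{8}$$
In particular, the right side bounds the trace norm of $X$.

#### 2. The one-loop estimate

For a potential $U$ with Hessian $U''$, define
$$G_t(x)=\big(C_t^{-1}+U''(x)\big)^{-1},\qquad\mathcal W_t(x)=\tfrac12\operatorname{tr}\Pi_t\big(G_t(x)-C_t\big).$$
The Wetterich–Morris equation is $\dot U_t=\mathcal W_t$.

**Lemma 5.** *Let $U=V+P$, where $P$ is a polynomial of degree at most $2p$ with $\|P\|_{4r_t}\le gr_t^3/p$. On the polydisc of radius $4r_t$,*
$$\|U''\|\le50gr_t^2\le\frac1{2\ell_t},\qquad|\partial_z\partial_{z'}\partial_iU|\le Kpgr_t,\qquad|\partial_z\partial_{z'}\partial_{z''}\partial_iU|\le Kp^2g,\tag{9}$$
$$\|\Pi_tG_t\|\le2/s_t,\qquad|\Pi_tG_te_i|^2\le\beta_t.\tag{10}$$
*Moreover, $\|\mathcal W_t\|_{4r_t}\le Kpg\beta_tr_t$.*

*Proof.* Bernstein's inequality bounds the absolute row sums of $P''$ by $2gr_t^2$. Those of $V''$ are at most $48gr_t^2$. Since $U''$ is symmetric, Schur's test bounds its operator norm by $50gr_t^2$. By (6) and (7), this is at most $850Lgb_t/\ell_t\le1/(2\ell_t)$. Further applications of Bernstein's inequality complete (9).

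The formula $G_t=C_t(1+U''C_t)^{-1}$ gives the first bound in (10). From $G_t=C_t-G_tU''C_t$ and (3),
$$|\Pi_tG_te_i|\le\frac{\sqrt{b_t}}{s_t\ell_t}+\frac2{s_t}\cdot\frac{850Lgb_t}{\ell_t}\sqrt B\le\frac{2\sqrt{b_t}}{s_t\ell_t},$$
because $g\sqrt{b_tB}\le\varepsilon$. This is the second bound. Finally,
$$\partial_i\mathcal W_t=-\tfrac12\sum_{j,l}(\Pi_tG_te_j)^T(\Pi_tG_te_l)\,\partial_j\partial_l\partial_iU .$$
Apply (8) to the matrix $(\partial_j\partial_l\partial_iU)_{j,l}$, and use (9) and (10). ∎

#### 3. The truncated flow

**Proposition 6.** *There are real even polynomials $P_t$ of degree at most $2p$ such that, with $U_t=V+P_t$:*

*(i) $P_{t_0}$ has no quadratic term, and $P_\infty(x)=\frac12x^TSx$ for a symmetric matrix $S$.*

*(ii) $\|P_t\|_{4r_t}\le K\vartheta gr_t^3/p$.*

*(iii) $\dot P_t=\mathcal W_t-\mathcal E_t$, where $|\mathcal E_t|\le N\delta\beta_t$ and $\|\mathcal E_t''\|\le\delta\beta_t$ for $\|x\|_\infty\le2r_t$.*

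*Proof.* Consider continuous paths of even complex polynomials of degree at most $2p$, modulo constants, with the norm $\sup_tp\|P_t\|_{4r_t}/(gr_t^3)$. For a path in the unit ball, let $\mathcal W_t^{(j)}$ be the homogeneous part of degree $j$ of $\mathcal W_t$. By Cauchy's formula, it obeys the bound of Lemma 5. Define
$$\widehat P_t=\int_{t_0}^t\mathcal W_{t'}^{(2)}dt'-\int_t^\infty\sum_{4\le j\le2p}\mathcal W_{t'}^{(j)}dt' .$$
Homogeneity gives $\|\mathcal W^{(j)}_{t'}\|_{4r_t}\le(r_t/r_{t'})^{j-1}Kpg\beta_{t'}r_{t'}$. Since $r$ increases, (7) yields
$$\|\widehat P_t\|_{4r_t}\le Kpgr_t\int_{t_0}^t\beta+Kp^2gr_t^3\int_t^\infty\frac\beta{r^2}\le\frac{Kp^3}Lgr_t^3=K\vartheta\frac{gr_t^3}p .$$

The map $P\mapsto\widehat P$ is thus holomorphic from the unit ball into the ball of radius $K\vartheta$. For small $\vartheta_0$, Cauchy's estimate makes it a contraction of the ball of radius $1/2$. It preserves real paths, so its fixed point is real. We give the fixed point the constant term $-\int_t^\infty\mathcal W_{t'}(0)dt'$, which converges because $\mathcal W_t(0)=O(s_t^{-2})$. This proves (i) and (ii).

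The function $\mathcal E_t$ is the part of $\mathcal W_t$ of degree greater than $2p$. Hence
$$\|\mathcal E_t\|_{3r_t}\le K(3/4)^{2p}pg\beta_tr_t .$$
Integration from the origin bounds $|\mathcal E_t|$. Cauchy's estimate and Schur's test bound $\|\mathcal E_t''\|$. ∎

From now on, $G_t$ and $\mathcal W_t$ refer to this solution. We put
$$F_0=P_{t_0}(0),\qquad A_0=C^{-1}+S,\qquad\mathcal F_S(\nu)=\mathcal F(\nu)+\tfrac12\mathbb E_\nu\,\phi^TS\phi .$$
By (9), $\|A_0\|\le2$.

### B. The large-field region

Fix a smooth odd function $\chi$ that is the identity on $[-1,1]$ and constant on $[3,\infty)$, with $0\le\chi'\le1$ and $|\chi|\le2$. Let $\chi_t(\xi)=r_t\chi(\xi/r_t)$, acting coordinatewise on vectors.

For an admissible martingale, call the site $i$ *large* at time $t$ if $|m_{t,i}|>r_t$. Let $\mathcal N_t$ be the number of large sites. Put $x_t=\chi_t(m_t)$ and $\tau_t=\sigma_t-G_t(x_t)\Pi_t$, and write $\sigma_i,\tau_i$ for the rows of $\sigma_t,\tau_t$. Define
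$$\mathcal J=J_\infty+\mathbb E\,U_\infty(m_\infty),$$
$$\mathcal R=\tfrac12\int\mathbb E\operatorname{tr}\big[\tau^TG_t(x_t)^{-1}\tau\big]dt,\qquad\mathcal Q=\tfrac32g\int\mathbb E\sum_i(m_i^2-x_i^2)|\sigma_i|^2dt .$$
Since $g>0$, we have $\mathcal Q\ge0$. Also $\mathcal R\ge0$, because (9) gives
$$G_t(x_t)^{-1}\succeq\tfrac12C_t^{-1}\succeq\frac1{2\ell_t}\ge50gr_t^2.\tag{11}$$

The next estimate is the core of the paper. It holds for every admissible martingale, with no smallness assumption on the field.

**Proposition 7.** *For every admissible martingale starting at $M$,*
$$\Big|\mathcal J-F_0-\tfrac12M^TC^{-1}M-V(M)-\mathcal R-\mathcal Q\Big|\le K\vartheta\big(V(M)+\mathcal R+\mathcal Q\big)+N\delta .$$

*Proof.* **Step 1: an identity.** Let $\widetilde U_t(m)=V(m)+P_t(\chi_t(m))$. With $x=\chi_t(m)$,
$$\widetilde U_t''(m)=U_t''(x)+3g\operatorname{diag}(m_i^2-x_i^2)+\Delta,$$
$$\Delta_{ij}=\big(\chi_t'(m_i)\chi_t'(m_j)-1\big)\partial_i\partial_jP_t(x)+\mathbf 1_{i=j}\,\chi_t''(m_i)\,\partial_iP_t(x).$$
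Completing the square gives
$$\tfrac12\operatorname{tr}\big[(\sigma-C_t\Pi_t)^TC_t^{-1}(\sigma-C_t\Pi_t)\big]+\tfrac12\operatorname{tr}\big[\sigma^TU_t''(x)\sigma\big]=\tfrac12\operatorname{tr}\big[\tau^TG_t(x)^{-1}\tau\big]-\mathcal W_t(x).$$
Apply Itô's formula to $\widetilde U_t(m_t)$ and use Proposition 6(iii). Localization and Doob's $L^4$ inequality justify taking expectations. We obtain
$$\begin{aligned}\mathcal J={}&\tfrac12M^TC^{-1}M+\widetilde U_{t_0}(M)+\mathcal R+\mathcal Q+\mathbb E\big[P_\infty(m_\infty)-P_\infty(x_\infty)\big]\\&+\int\mathbb E\Big[\tfrac12\operatorname{tr}(\sigma^T\Delta\sigma)+\sum_i\dot\chi_t(m_i)\partial_iP_t(x)-\mathcal E_t(x)\Big]dt .\end{aligned}\tag{12}$$

**Step 2: the initial term.** The gradient of $P_{t_0}$ vanishes to third order at the origin. By Schwarz's lemma, $|\partial_iP_{t_0}(x)|\le K\vartheta g\|x\|_\infty^3$ for $\|x\|_\infty\le4r_{t_0}$. Switch on the coordinates of $x$ one at a time, in increasing order of modulus. Switching on $x_i$ changes $P_{t_0}$ by at most $K\vartheta gx_i^4$. Hence
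$$|\widetilde U_{t_0}(M)-F_0-V(M)|\le K\vartheta V(M).$$

**Step 3: the other errors.** The term $\mathcal E_t$ contributes $N\delta$. We charge the remaining terms to the large sites, through
$$\mathcal L=g\int r^3\dot r\,\mathbb E\mathcal N_t\,dt+g\,\mathbb E\sum_{i\text{ large}}m_{\infty,i}^4 .$$

The function $\dot\chi_t(m_i)$ vanishes unless $i$ is large, and it is bounded by $K\dot r$. By Proposition 6(ii), its term contributes at most $K\vartheta\mathcal L/p$.

Let $d_i=\sum_j|\Delta_{ij}|$. Proposition 6(ii) and Bernstein's inequality give $d_i\le K\vartheta gr^2$. The symmetric matrix $\Delta$ vanishes outside the rows and columns of large sites, so $\sum_id_i\le K\vartheta gr^2\mathcal N_t$. By (10),
$$|\sigma_i|^2\le2\beta_t+2|\tau_i|^2.\tag{13}$$
Therefore
$$|\operatorname{tr}(\sigma^T\Delta\sigma)|\le\sum_id_i|\sigma_i|^2\le K\vartheta gr^2\big(\beta_t\mathcal N_t+\operatorname{tr}\tau^T\tau\big).$$
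By (11) and $\beta=2r\dot r/L$, this contributes at most $K\vartheta(\mathcal L/p+\mathcal R)$.

The absolute row sums of $S$ are at most $K\vartheta gr_\infty^2/p$. The difference $m_im_j-x_ix_j$ vanishes unless $i$ or $j$ is large, and its modulus is at most $2\max(m_i^2,m_j^2)$. The terminal term in (12) is therefore at most $K\vartheta\mathcal L/p$ in modulus.

It remains to prove
$$\mathcal L\le K\big(V(M)+p\mathcal R+p\mathcal Q\big)+N\delta.\tag{14}$$

**Step 4: a barrier.** Put $\rho=r_t/2$, $y=\xi/\rho$ and
$$\Psi_t(\xi)=(\xi^{2p}+\rho^{2p})^{2/p}-\rho^4 .$$
Then $0\le\Psi_t\le\xi^4$, and $\Psi_t\ge\frac{15}{16}\xi^4$ for $|\xi|>r_t$. Since $p\ge4$,
$$-\dot\Psi_t=4\rho^3\dot\rho\,\big[1-(1+y^{2p})^{2/p-1}\big]\ge\tfrac1{16}r^3\dot r\min(y^{2p},1),$$
$$\Psi_t''\le8p\rho^2\min(y^{2p-2},y^2)\le8p\big(\xi^2-\chi_t(\xi)^2\big)+32pr^2\min(y^{2p-2},1).$$
We also have $\min(y^{2p-2},1)\le4\min(y^{2p},1)+4^{1-p}$.

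Let $y_i=m_{t,i}/\rho$, and define the finite quantity
$$\mathcal L'=g\int r^3\dot r\,\mathbb E\sum_i\min(y_i^{2p},1)\,dt .$$
Itô's formula for $g\sum_i\Psi_t(m_{t,i})$, together with (11) and (13), gives
$$g\,\mathbb E\sum_i\Psi_\infty(m_{\infty,i})+\tfrac1{16}\mathcal L'\le4V(M)+Kp\,\mathcal Q+Kp\,\mathcal R+\frac{Kp}L\mathcal L'+N\delta .$$
Since $p/L\le\vartheta_0$, the term in $\mathcal L'$ on the right can be absorbed on the left. The left side then dominates $\mathcal L/K$. This proves (14). ∎

We now take $\vartheta_0$ so small that $K\vartheta_0\le1/2$ in Proposition 7. With Lemma 4(b), every law $\nu$ as in that lemma satisfies
$$\mathcal F_S(\nu)\ge F_0+\tfrac12M^TC^{-1}M+(1-K\vartheta)V(M)+\tfrac12\mathcal R-N\delta.\tag{15}$$

For the opposite inequality, define the *trial field* by
$$dm_t=G_t(\chi_t(m_t))\Pi_t\,dW_t,\qquad m_{t_0}=M,$$
and let $\nu_M$ be the law of $m_\infty$. The coefficients are bounded and Lipschitz. Since $G_t-C_t=-C_tU_t''G_t$, bounds (9) and (10) give
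$$\operatorname{tr}\big[\Pi_t(G_t-C_t)C_t^{-1}(G_t-C_t)\Pi_t\big]\le\frac{K(Lgb_t)^2}{s_t^2\ell_t}\operatorname{rank}\Pi_t.\tag{16}$$
With (4) and (10), this shows that the trial field is admissible. It has $\mathcal R=0$.

The martingale $v_i=m_i-M_i$ has quadratic variation at most $r_t^2/L$ at time $t$. The exponential martingale inequality gives $\mathbb E[v_i^2\mathbf 1_{|v_i|>r_t/2}]\le\delta$. Moreover,
$$m_i^2\mathbf 1_{|m_i|>r_t}\le4M_i^2\mathbf 1_{r_t<2|M_i|}+4v_i^2\mathbf 1_{|v_i|>r_t/2},\qquad\int\beta_t\mathbf 1_{r_t<2|M_i|}dt\le\frac{4M_i^2}L .$$
Since $|\sigma_i|^2\le\beta_t$, it follows that $\mathcal Q\le KV(M)/L+N\delta$. Lemma 4(a) and Proposition 7 then yield
$$\mathcal F_S(\nu_M)\le F_0+\tfrac12M^TC^{-1}M+(1+K\vartheta)V(M)+N\delta.\tag{17}$$

### C. Matching the covariance: proof of Theorem 1

Write $\|\cdot\|_{(j)}$ for the Schatten norm of order $j$. The following lemma is proved in Appendix A.

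**Lemma 8.** *The covariance $C'$ of $\nu_0$ satisfies $\|C'-C\|_{(1)}\le N\delta$.*

We first correct $\nu_0$ so that its covariance is exactly $C$. Let $\phi\sim\nu_0$. By (4) and (10), the martingale $v\cdot m_t$ has total quadratic variation at most $8e^n|v|^2$. Hence $\|C'\|\le8e^n$ and
$$\mathbb E(v\cdot\phi)^4\le Ke^{2n}|v|^4\qquad(v\in\mathbb R^N).\tag{18}$$
Choose $\alpha\in(0,1]$ of the form $\delta$ such that $\|C'-C\|_{(1)}$ and $\|C'-C\|_{(4)}^4$ are at most $N\alpha^4$. With $\xi$ an independent standard Gaussian vector, put
$$C''=C'+\alpha,\qquad H=C^{1/2}(C'')^{-1/2},\qquad\psi=H(\phi+\sqrt\alpha\,\xi).$$
Then $\psi$ has second moment matrix $C$.

The matrix $X=C^{1/2}-(C'')^{1/2}$ solves $C^{1/2}X+X(C'')^{1/2}=C-C''$. As $C\succeq1$, this gives $\|X\|_{(4)}\le\|C-C''\|_{(4)}$, and so $\|H-1\|_{(4)}^4\le16N\alpha^2$. This quantity bounds the sum of the fourth powers of the row norms of $H-1$. By (18),
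$$\mathbb E\sum_i(\psi_i-\phi_i)^4\le N\delta .$$

Up to a constant, $\mathcal F_S$ is the expectation of $V+\frac12\phi^TA_0\phi$ minus the differential entropy. When $\phi$ is replaced by $\psi$, the expectation changes by at most $N\delta$, by Hölder's inequality and Lemma 8. Adding noise increases the entropy, and concavity of $\log\det$ gives
$$\log\det H\ge-\tfrac12\operatorname{tr}C^{-1}(C''-C)\ge-N\alpha .$$
Thus (17) gives $\mathcal F_S(\operatorname{law}\psi)\le F_0+N\delta$.

Among laws with second moment matrix $C$, the measure $\mu$ also minimizes $\mathcal F_S$. Comparing with (15) at $M=0$, we obtain
$$|\mathcal F_S(\mu)-F_0|\le N\delta,\qquad\mathcal R\le N\delta,\tag{19}$$
where $\mathcal R$ refers to the martingale attached to $\mu$ by Lemma 4(b).

For this martingale, write $\sigma-C_t\Pi_t=\tau+(G_t-C_t)\Pi_t$. Before time $t_*$, the rank of $\Pi_t$ is at most $k$. Bounds (4), (11) and (16) give
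$$J_{t_*}\le4\mathcal R+KnL^2(gb)^2k .$$
The observation $Y_{t_*}$ is equivalent to the first $k$ principal components plus an independent Gaussian noise of covariance at most $1/T$. Let $T\to\infty$. Lemma 4(b) and lower semicontinuity give
$$D_k\le KnL^2k\,\big(\varepsilon_k^2+e^{-2n}\varepsilon^2\big)+N\delta .$$
Here $L$ is at most a universal multiple of $n^4$. Since $\varepsilon\le cn^{-4}$, the term containing $e^{-2n}$ is at most $Ne^{-n}/2$ for small $c$. Theorem 1 follows. ∎

### D. Effective action and symmetry breaking

*Proof of Theorem 2.* Take $k=N$ and any $T$. Since $N\le e^n$, powers of $N$ can be absorbed in $\delta$.

We first show that $A_0$ is close to the exact kernel $A$. Let $\mu_0\propto\exp(-\frac12\phi^TA_0\phi-V)$, which is centered. By (15) and (19),
$$D(\mu\|\mu_0)=\mathcal F_S(\mu)-\mathcal F_S(\mu_0)\le\delta .$$
By Pinsker's inequality, the two measures are within $\delta$ in total variation.

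The Cramér–Rao inequality for $\mu$ reads $A+3g\operatorname{diag}(C_{ii})\succeq C^{-1}$. Also $\|S\|\le gr_\infty^2$. Both $A$ and $A_0$ therefore dominate $C^{-1}-g\Xi$, for some $\Xi\le p^Ke^{Kn}$. For either action $\mathcal S$,
$$\phi\cdot\nabla\mathcal S\ge e^{-n}|\phi|^2-g\Xi|\phi|^2+g|\phi|^4/N\ge e^{-n}|\phi|^2-N\Xi^2 .$$
Integration by parts gives $\mathbb E|\phi|^{2j+2}\le e^n(N+2j+N\Xi^2)\,\mathbb E|\phi|^{2j}$. So both measures have eighth moments at most $p^Ke^{Kn}$.

Each measure satisfies $\mathbb E[\nabla\mathcal S\,\phi^T]=1$. Subtracting these two identities, with $\phi^3$ taken coordinatewise, we find
$$(A-A_0)C=(\mathbb E_{\mu_0}-\mathbb E_\mu)\big[(A_0\phi+g\phi^3)\phi^T\big].$$
The Cauchy–Schwarz inequality now yields
$$\|A-A_0\|\le\delta.\tag{20}$$

For any law $\nu$ as in Lemma 4(b),
$$D(\nu\|\mu)=\mathcal F_S(\nu)-\mathcal F_S(\mu)+\tfrac12\operatorname{tr}\big[(A-A_0)(\mathbb E_\nu\phi\phi^T-C)\big].$$
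If $\nu$ is the terminal law of an admissible martingale starting at $M$, then (7), (11) and (13) give
$$\mathbb E_\nu|\phi|^2\le|M|^2+32Ne^{2n}+8e^n\mathcal R .$$
The trace term is therefore at most $\delta(1+M^TC^{-1}M+\mathcal R)$ in modulus.

For the lower bound on $\Gamma(M)$, apply (15) and (19) to the tilt of $\mu$ with mean $M$. The term $\frac12\mathcal R$ absorbs $\delta\mathcal R$. For the upper bound, apply (17) and (19) to $\nu_M$. For small $\vartheta_0$ we have $K\vartheta\le\eta$, and the theorem follows. ∎

*Proof of Corollary 3.* Put $X=u\cdot\phi$ and $\zeta=2e^{-n}$. Theorem 2 gives $\Gamma(M)\ge\frac12(1-\zeta)M^TC^{-1}M-\zeta$. By Legendre duality,
$$\log\mathbb E_\mu e^{hX}\le\frac{h^2}{2(1-\zeta)}+\zeta .$$
Integrating over a Gaussian $h$ shows that $\mathbb E_\mu e^{\theta'X^2/2}$ stays bounded for each fixed $\theta'<1$. Taking $\theta<\theta'<1$ proves the first assertion.

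For $\theta>1$, put $a=\theta-1-\zeta$, which is eventually positive. Use the Gibbs variational principle, Jensen's inequality and Theorem 2 at $M=xCu$:
$$\log\mathbb E_\mu e^{\theta X^2/2}\ge\sup_{x\in\mathbb R}\Big(\frac a2x^2-\frac q2x^4\Big)-\zeta=\frac{a^2}{8q}-\zeta .$$
Hence $\mu_\theta\big(X^2\le a^2/(8\theta q)\big)\le e^{\zeta-a^2/(16q)}\to0$. Since $\mu_\theta$ is even, the second assertion follows. ∎

## IV. Concluding remarks and open issues

Under the hypothesis $\varepsilon\le cn^{-4}$, with $e^n$ bounding the condition number, we have established the following.

1. Power counting bounds the non-Gaussianity of the leading principal components of the site-local model, with a remainder $e^{-n}$ per variable. No geometry, sign condition or randomness of the eigenvectors is needed.
2. The flow truncated at a degree of order $n$ computes $\mathcal F(\mu)$ to within $Ne^{-n}$, by (19). When $N\le e^n$, it also solves the inverse problem for the bare kernel to within $e^{-n}$, by (20).
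3. When $N\le e^n$, the effective action has the local form assumed in [2], up to the errors in Theorem 2. In the limit of Corollary 3, a rank-one signal in the action breaks the symmetry at $\theta=1$, and no discontinuous transition occurs earlier.

Three questions remain open.

The first is to remove the logarithms. For $d>4$ and a fixed small $g$, Theorem 1 allows any $N$, but only condition numbers up to $\exp(cg^{-1/4})$. Reaching all scales would require following the effect of large fields on the mass exactly, whereas we only bound their total contribution.

The second concerns $\varepsilon\gtrsim1$. We make no statement there, and in particular none about the Wilson–Fisher-like region observed in [2].

The third concerns detection. Corollary 3 is a statement about the field theory. It does not by itself give a statistical limit for detecting a signal from samples.

## Appendix A: Covariance of the trial field

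We prove Lemma 8. Drop the index $t$, and put $a=G\Pi G$ and $U_j''=\partial_jU''$. Two differentiations give
$$\mathcal W''=\sum_{j,l}a_{jl}\Big(U_j''GU_l''-\tfrac12\partial_j\partial_lU''\Big),$$
$$\partial_j\partial_lG=G\big(U_j''GU_l''+U_l''GU_j''-\partial_j\partial_lU''\big)G .$$
The first formula uses the symmetry of the third and fourth derivatives of $U$. By Proposition 6(iii), $\dot G=-G(\Pi+\mathcal W''-\mathcal E'')G$. Therefore
$$\dot G+\tfrac12\sum_{j,l}a_{jl}\partial_j\partial_lG+a=G\mathcal E''G .$$

Along the trial field with $M=0$, consider $Z_t=G_t(\chi_t(m_t))+m_tm_t^T$. Abbreviate $\chi_j'=\chi_t'(m_j)$, and similarly for $\chi''_j$ and $\dot\chi_j$. The drift of $Z_t$ is
$$G\mathcal E''G+\tfrac12\sum_{j,l}a_{jl}(\chi_j'\chi_l'-1)\,\partial_j\partial_lG+\sum_j\big(\dot\chi_j+\tfrac12a_{jj}\chi_j''\big)\partial_jG .$$
Since $\|G\|\le2e^n$, the first term has trace norm at most $N\delta\beta_t$.

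For the second term, write $\chi_j'\chi_l'-1=(\chi_j'-1)\chi_l'+(\chi_l'-1)$. By (10), $|a_{jl}|\le\beta_t$. This term is thus a sum, over large sites $j$, of terms $\partial_j\partial_zG$ with coefficients at most $K\beta_t$. The third term is a sum, over large sites $j$, of terms $\partial_jG$ with coefficients at most $KL\beta_t/r_t$.

By (8) and (9),
$$\|\partial_jU''\|_{(1)}\le Kpgr_t,\qquad\|\partial_j\partial_zU''\|_{(1)}\le Kp^2g .$$
Schur's test gives $\|\partial_zU''\|\le Kpgr_t$. With (7), the last two terms of the drift have trace norm at most $p^Ke^{Kn}\beta_t\mathcal N_t$.

Each coordinate of $m_t$ has quadratic variation at most $r_t^2/L$, so $\mathbb E\mathcal N_t\le2Ne^{-L/2}$. Integrating in time,
$$\|\mathbb EZ_\infty-Z_{t_0}\|_{(1)}\le N\delta .$$
Since $U_{t_0}''(0)=0$, we have $Z_{t_0}=C$. Since $\|G_t\|\le2\|C_t\|\to0$, we have $\mathbb EZ_\infty=C'$. ∎
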